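# The Price of Unknown Switchings in Combinatorial Semi-Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of not knowing the number of switchings $N$ in the non-stationary combinatorial semi-bandit with probabilistically triggered arms and an approximation oracle. Chen, Wang, Zhao and Zheng asked for an optimal parameter-free algorithm in this model. The model puts no bound on realized rewards, and we show that without such a bound the answer is negative. This holds unconditionally for algorithms that obtain their actions from the oracle, and for all polynomial-time algorithms unless NP = RP. For the first class we characterize all achievable regret bounds, up to factors polynomial in $\log T$ and the number of arms. The optimal rate $\sqrt{NT}$ is achievable simultaneously for all $N\le T^{1/3}$, and every algorithm that achieves it has regret $\tilde\Omega(\min\{N^2,T\})$ for larger $N$. For $0<\gamma_1\le1$, the bound $N^{\gamma_1}T^{\gamma_2}$ is achievable if and only if $(1+\gamma_1)\gamma_2\ge1$. All our lower bounds use oblivious environments.

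## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly chooses an arm and sees a random reward. If the reward distributions are constant on each of $N$ segments of a horizon $T$, the optimal regret has order $\sqrt{NT}$. Up to logarithmic factors, the player can attain this rate without knowing $N$ [Auer et al., 2019].

The combinatorial multi-armed bandit (CMAB) replaces arms by actions that trigger random sets of arms [Chen et al., 2016; Wang and Chen, 2017]. The reward may be non-linear and hard to optimize. The player therefore calls an approximation oracle and competes with a fraction of the optimum. The standard algorithm, CUCB, needs only this oracle and the outcomes of the triggered arms. It never evaluates the reward function, and its regret does not depend on how noisy the rewards are.

Chen et al. [2021] study this model in the non-stationary environment. Their algorithm CUCB-SW keeps both properties of CUCB, but it must be tuned with $N$ or with the variation $V$. Their parameter-free algorithm CUCB-BoB learns the tuning from the rewards. It needs an additional bound on those rewards, and its regret is suboptimal. They single out an optimal parameter-free algorithm for the general model as their main open problem.

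We show that the general model has a polynomial price of adaptation, and we compute it. Our contributions are as follows.

**1.** Suppose that an oracle-based algorithm has regret at most $F(N)$ whenever there are at most $N$ segments. We prove that
$$F\Big(n+200\,\frac{jF(n)}{n}\Big)\ge\frac{jT}{200\,n}\qquad\text{for all }1\le j\le n\le T .$$
In particular, an algorithm with stationary regret $\rho$ suffers *linear* regret under $O(\rho)$ switchings.

**2.** Unless NP = RP, the main consequences of this inequality also hold for polynomial-time algorithms that know the whole problem instance and may play any action.

**3.** This inequality and the classical bound $F(N)=\Omega(\sqrt{NT})$ are the only obstructions. For every $F$ satisfying both, we give an algorithm with regret $\tilde O(F(N))$ for all $N$ simultaneously. It calls the oracle once per round and never looks at a reward.

The lower bound needs rewards that are unobserved or noisy, as when clicks are frequent but purchases are rare and valuable. For rewards of size $M$, it rules out $\tilde O(\sqrt{NT})$ regret once $M\ge T^{1/2+\epsilon}$. We make no claim of impossibility for observed rewards of constant size.

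### 1.1 Related works

**Multi-armed bandit.** Garivier and Moulines [2011] show that small stationary regret forces large regret under two breakpoints. Their trade-off is compatible with $\sqrt{NT}$ for all $N$. Lattimore [2015] characterizes the Pareto frontier of the regrets against different arms. Closest to our lower bound, Marinov and Zimmert [2021] show that adapting to the number of switches is impossible against an *adaptive* adversary. Against an oblivious adversary, it is possible even for adversarial losses [M. Zhang, 2026]. X. Zhang [2026] finds an adaptation cost relative to the faster rates available for deterministic rewards. Our obstruction concerns the ordinary minimax rate in oblivious environments.

**Combinatorial semi-bandit.** We use the model of Wang and Chen [2017]. Wang and Chen [2018] show that an approximation oracle can make Thompson sampling fail. We also exploit the freedom that such an oracle has. Zhou et al. [2020] study piecewise-stationary CMAB with long segments and no probabilistic triggering, and prove a lower bound of order $\sqrt{NT}$.

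**Non-stationary bandits.** Optimal parameter-free algorithms are known for contextual bandits [Chen et al., 2019] and for linear CMAB with an exact oracle [Chen et al., 2021]. General reductions are given by Wei and Luo [2021] and Wang [2022]. These results concern exact regret and bounded reward noise. Our algorithm borrows their random replays at many scales and their restarts. It also uses a collision-type test, as in distribution testing [Goldreich and Ron, 2000], and it offsets losses with negative regret, as Agarwal et al. [2017] do in a different way.

## 2 Model

There are $m$ base arms. Before the game, the environment fixes distributions $D_1,\dots,D_T$ on $[0,1]^m$ with means $\mu_1,\dots,\mu_T$. In round $t$ the player chooses an action $S_t$. An outcome $X^{(t)}\sim D_t$ and a triggered set $\tau_t\sim D^{\rm trig}(S_t,X^{(t)})$ are then drawn. The player sees $\tau_t$, the outcomes of the arms in $\tau_t$, and a reward $R(S_t,X^{(t)},\tau_t)\ge0$.

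The expected reward is a function $r_S(\mu)$, defined for all $\mu\in[0,1]^m$, and ${\rm opt}_\mu=\sup_Sr_S(\mu)$. We write $p_i^{D,S}$ for the probability that $S$ triggers $i$ under $D$. As in Wang and Chen [2017], we assume that $\mathbb E[X_i\mid i\in\tau]=\mu_i$, together with the following two conditions.

**Assumption 1 (Monotonicity).** If $\mu\le\mu'$ coordinatewise, then $r_S(\mu)\le r_S(\mu')$.

**Assumption 2 (1-Norm TPM Bounded Smoothness).** Every $\mu\in[0,1]^m$ is the mean of some allowed distribution. For every allowed $D$ with mean $\mu$, and all $\mu'$ and $S$,
$$|r_S(\mu)-r_S(\mu')|\le B\sum_ip_i^{D,S}|\mu_i-\mu_i'|.$$

An $(\alpha,\beta)$-approximation oracle $\mathsf O$ is a fixed randomized map with $\Pr\{r_{\mathsf O(x)}(x)\ge\alpha\,{\rm opt}_x\}\ge\beta$ for every $x\in[0,1]^m$. The regret is
$$\text{Reg}=\alpha\beta\sum_{t=1}^T{\rm opt}_{\mu_t}-\mathbb E\sum_{t=1}^Tr_{S_t}(\mu_t).$$
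Non-stationarity is measured by $N=1+\sum_{t\ge2}\mathbb I\{D_t\ne D_{t-1}\}$ or by $V=\sum_{t\ge2}\|\mu_t-\mu_{t-1}\|_\infty$. Note that $1+V\le N$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $m$, $B$ and $\log T$.

**Definition 1 (Oracle-based algorithm).** An algorithm is *oracle-based* if it plays only actions returned by the oracle and learns about the instance only through the oracle and its feedback. It may call the oracle arbitrarily often, on arbitrary inputs.

CUCB, CUCB-SW and CUCB-BoB are all oracle-based.

**Definition 2 (Profile).** Fix $T$. A non-decreasing function $F:[1,\infty)\to[1,\infty)$ is a *profile* of an algorithm if $\text{Reg}\le F(N)$ in every environment. We call $F$ *admissible* if, for all integers $1\le j\le n\le T$,
$$F(n)\ge\frac{\sqrt{nT}}{16},\tag{1}$$
$$F\Big(n+200\,\frac{jF(n)}n\Big)\ge\frac{jT}{200\,n}.\tag{2}$$

## 3 Lower Bounds for Non-stationary CMAB

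In this section, we first treat oracle-based algorithms with unlimited computation. We then treat efficient algorithms with full knowledge of the instance.

### 3.1 Oracle-based algorithms

**Theorem 1.** Fix $\alpha\in(0,1)$ and $\beta=1$. Let $T$ be large enough, let $M\ge\sqrt T$, and put $H=\min\{M,T\}$. There is a family of instances with $m=O(\log T)$ independent Bernoulli arms, $B=4/\alpha$, expected rewards $O(\log T)$ and realized rewards in $\{0,M\}$ for which the following holds. Every profile $F$ of an oracle-based algorithm on this family satisfies (1), and
$$F\Big(n+200\,\frac TH\cdot\frac{jF(n)}n\Big)\ge\frac{jT}{8n}\tag{3}$$
whenever $1\le j\le n\le T$ and $F(n)\le H/200$. In particular, if $M\ge T$, then $F$ is admissible.

Taking $n=j=1$ shows that a guarantee $C\sqrt{NT}$ for all $N$ requires $C=\Omega((H/\sqrt T)^{1/3})$. If the algorithm does not see rewards, the proof gives admissibility even with realized rewards $O(\log T)$.

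Theorem 1 also clarifies the hypothesis of CUCB-BoB. Theorem 2 of Chen et al. [2021] is stated with a bound on expected rewards, while its proof uses a bound on realized rewards. The stronger reading is necessary, because $\tilde O(N^{1/3}T^{2/3}+T^{3/4})$ violates (2).

The idea of the proof is that a rarely triggered arm can be changed invisibly with few switchings. Let an arm $z$ be triggered only when a gate arm has outcome 1, and consider two worlds.

- In the first world, the gate has mean $p$ and $z$ has mean 0. Being optimistic about $z$ costs $p/2$ per round.
- In the second world, the environment draws the gate outcomes in advance and makes them deterministic, which takes about $2pT$ switchings. It gives $z$ mean 1 exactly when $z$ is unobserved. This raises the optimum, and failing to be optimistic costs 1 per round.

The observed outcomes have the same law in both worlds. Since $\alpha<1$, the same oracle can be valid in both.

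### 3.2 Polynomial-time algorithms

An oracle-based algorithm cannot evaluate $r_S$. We now give the algorithm circuits for the triggering function, the reward function and the oracle, and let it play any action. It must run in time polynomial in $T$ and in the size of this description.

**Theorem 2.** Fix $\alpha\in(0,1)$ and $\beta=1$. Unless NP = RP, no such randomized algorithm guarantees either of the following.

(a) Regret $\tilde O(N^{\gamma_1}T^{\gamma_2})$ for all $N$, where $\gamma_1,\gamma_2\ge0$ and $(1+\gamma_1)\gamma_2<1$.

(b) Regret $\tilde O(\sqrt{NT})$ for all $N\le T^{1/3+\epsilon}$, where $\epsilon>0$.

The instances have $B=4/\alpha$, expected rewards $O(\log T)$ and realized rewards at most $2^{O(m)}$.

Since $1+V\le N$, part (a) also excludes the dynamic rate $\tilde O(V^{1/3}T^{2/3}+\sqrt T)$. CUCB-SW attains this rate in polynomial time when $V$ is known [Chen et al., 2021, Theorem 1]. The proof lets the unique satisfying assignment of a formula decide which world we are in. The behavior of a low-regret algorithm then reveals the assignment.

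## 4 Nearly Optimal Algorithm for Every Admissible Profile

In this section, we prove the converse of Theorem 1. To *play a query* $x\in[0,1]^m$ means to call the oracle afresh on $x$ and play its output. If $x_t$ is the query in round $t$, define the *observed cost* of arm $i$ as
$$Z_{t,i}=\mathbb I\{i\in\tau_t\}\,(x_{t,i}-X^{(t)}_i).$$

Some harmful changes cannot be detected at all, so detecting and restarting is not enough. Our algorithm pays for these changes in advance. Whenever it learns that a coordinate of the query can be lowered, it first spends a prescribed number of rounds at higher queries. If a hidden increase of the means would raise the benchmark by some amount, then the oracle's answer to the higher query already earns that amount.

Let $\lambda=\lceil\log_22T\rceil$, $Q=2m\lambda^2$ and $\Gamma=C_0m\lambda^3$, where $C_0$ is a large absolute integer. Unmarked norms are Euclidean.

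---

**Algorithm 1: Ada-Prepay$(F)$**

For $\hat N=1,2,4,\dots$, set $L=\lceil T/\hat N\rceil$ and $\rho=\Gamma^8F(\hat N)/\hat N$. Run epochs, each from scratch, until $\hat N$ of them have ended with an alarm. An epoch ends after $L$ rounds or at its first alarm, and follows these rules.

**Passes.** The rounds not taken by monitors are divided into passes. A pass has stages $s=0,1,2,\dots$, and stage $s$ plays a query $x^s$ for $2^s$ such rounds. The coordinate $x^s_i$ is the smallest threshold among the certificates for arm $i$ of level at most $s$. It is 1 if there is no such certificate.

**Certificates.** When the sum of $Z_{t,i}$ over the current stage reaches $\rho$ for some $i$, create a certificate for one such arm and start a new pass. Write $Y_t=\mathbb I\{i\in\tau_t\}(X_i^{(t)},1-X_i^{(t)})$. The certificate records:

- the current query $w$, and the number $n$ of rounds played in the stage;
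- the average $a=q\,(\hat\mu,1-\hat\mu)$ of $Y_t$ over these rounds, which defines $q$ and $\hat\mu$;
- the margin $\delta=(w_i-\hat\mu)/2$, the threshold $h=\hat\mu+\delta$, and the level $\lfloor\log_2n\rfloor$.

**Monitors.** Each certificate has one monitor for each power of two $\ell\in[1/q,n]$. A monitor owns one residue class of rounds modulo $\Gamma$, called its lane. It cuts the time after the certificate's creation into windows of $2\ell\Gamma$ rounds, and activates each window independently with probability $n/L$.

In an active window, the monitor plays $w$ in the $2\ell$ rounds of its lane. These rounds are grouped into consecutive pairs. A fair coin assigns one round of each pair to a sum $\xi$ and the other to a sum $\xi'$, both sums of $Y_t-a$.

**Alarms.** A *group* is the set of rounds played by one stage or by one monitor. Raise an alarm in any of these cases.

- (A1) More than $Q$ certificates would be created.
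- (A2) For some group, arm $i$ and interval $I$, the sum of $Z_{t,i}$ over the group's rounds in $I$ lies outside $[-\sqrt{\Gamma|I|},\,\Gamma^2\rho]$.
- (A3) A completed active window has $\|\xi\|>8\Gamma\sqrt{\ell q}$.
- (A4) For some monitor, the sum of $\langle\xi,\xi'\rangle$ over its completed active windows exceeds $2\Gamma^4q\sqrt{n\ell}$.

---

There are at most $Q\lambda\le\Gamma$ monitors, so the lanes suffice. There are also at most $\Gamma$ groups.

**Theorem 3.** Let $F$ be admissible. For every instance satisfying Assumptions 1 and 2, every $(\alpha,\beta)$-approximation oracle and every environment, Algorithm 1 has
$$\text{Reg}=O\big(B\,\Gamma^{13}F(N)\big).$$

Theorems 1 and 3 show that the achievable profiles are the admissible ones, up to the factors hidden in $\tilde O$. We record three consequences.

**Corollary 1.** For oracle-based algorithms in the general model, the following hold.

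(a) Regret $\tilde O(\sqrt{NT}+N^2)$ is achievable for all $N$ simultaneously. Any algorithm with regret $\tilde O(\sqrt{NT})$ for all $N\le T^{1/3}$ has worst-case regret $\tilde\Omega(\min\{N^2,T\})$ for every $N$.

(b) For $0<\gamma_1\le1$, regret $\tilde O(N^{\gamma_1}T^{\gamma_2})$ is achievable for all $N$ if and only if $(1+\gamma_1)\gamma_2\ge1$.

(c) If $N$ is known, regret $\tilde O(\sqrt{NT})$ is achievable.

Chen et al. [2021] identify the line $\gamma_1+\gamma_2=1$ as the natural target. Part (b) replaces that line by a hyperbola. For example, the best bound proportional to $\sqrt N$ is $\sqrt N\,T^{2/3}$. Comparing with part (c), the price of not knowing $N$ is $T^{1/6}$.

The proof of Theorem 3 has two steps. First, if an epoch has far fewer than $\rho$ switchings, the monitors detect every substantial violation of a certificate, except on $n/\Gamma$ rounds. Second, the early stages of each pass pay for these exceptional rounds. Epochs with more switchings may be lost entirely, and (2) is exactly the condition that makes this loss affordable.

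## 5 Conclusion and Further Works

We have characterized the regret that oracle-based algorithms can guarantee as a function of an unknown number of switchings. Adaptation is free up to $N=T^{1/3}$ and has a polynomial price beyond that point. Unless NP = RP, knowing the instance does not remove this price for efficient algorithms.

Three questions are not settled here. In the dynamic case we prove only the lower bound. We do not show that the dependence on the reward size $M$ is tight. Finally, the powers of $m$ and $\log T$ in Theorem 3 are large, and we have not tried to optimize them.

# Appendix

## 6 Omitted Proofs in Section 3

### 6.1 The hard instances

Let $d=2\lceil\log_2T\rceil$. The arms are $d$ label arms $[d]$, a gate $g$, a covert arm $z$ and a payment arm $o$. All outcomes are independent Bernoulli variables.

Fix distinct sets $u_1,\dots,u_T\subseteq[d]$ of size $d/2$, and let $U_e=u_e\cup\{z\}$. Put $c_0=2d+1/(1-\alpha)$. For $A\subseteq[d]\cup\{z\}$, define
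$$f_A(\mu)=c_0+\sum_{i\in A\cap[d]}(2\mu_i-1)+\begin{cases}\mu_g\mu_z&\text{if }z\in A,\\ \mu_g/2&\text{if }z\notin A.\end{cases}$$

For $J\subseteq[T]$, let $\theta_J(A)=\mathbb I\{U_e\subseteq A\text{ for some }e\in J\}$. The instance $\mathcal I_J$ has two kinds of actions.

- For each $A$ there is a *visible* action with expected reward $f_A+\theta_J(A)$. It triggers $[d]\cup\{g\}$, and it triggers $z$ exactly when $X_g=1$.
- For each $A$ there is a *hidden* action with expected reward $f_A/\alpha$. For each $e\in J$ there is another, with expected reward
$$\frac1\alpha\Big(f_{U_e}(\mu)+1-2\sum_{i\in U_e}(1-\mu_i)\Big).$$
Hidden actions trigger $[d]\cup\{g,z\}$.

Each $r_S$ is multilinear, nonnegative and $O(\log T)$ on the cube. Action $S$ also triggers $o$ with probability $r_S(X)/M$. It pays $M$ if it does so and 0 otherwise. By multilinearity, its expected reward is $r_S(\mu)$.

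For every $J$, the oracle returns the visible action $A(x)=\{i\in[d]\cup\{z\}:x_i>1/2\}$. An oracle-based algorithm therefore plays only visible actions. We may tell it everything except $J$.

**Lemma 1.** Each $\mathcal I_J$ satisfies the assumptions of Section 2 with $B=4/\alpha$, and $A(\cdot)$ is an $(\alpha,1)$-approximation oracle.

*Proof.* Monotonicity is immediate, and the triggering of an arm is independent of its own outcome. All partial derivatives are at most $4/\alpha$, and $r_S$ does not depend on $\mu_o$. The only other arm that may be untriggered is $z$ under a visible action, where $p_z^{D,S}=\mu_g$. In that case
$$|\mu_g\mu_z-\mu_g'\mu_z'|\le\mu_g|\mu_z-\mu_z'|+|\mu_g-\mu_g'|.$$
This proves Assumption 2.

The set $A(x)$ maximizes $f_A(x)$, which handles the hidden actions with reward $f_A/\alpha$. For $e\in J$, the quantity $1-2\sum_{i\in U_e}(1-x_i)$ is at most 1, and it is at most 0 unless $U_e\subseteq A(x)$. So it is at most $\theta_J(A(x))$, which handles the other hidden actions. Finally, $f_{A(x)}(x)\ge c_0\ge1/(1-\alpha)$ gives $\alpha(f_A(x)+1)\le f_{A(x)}(x)$, which handles the visible actions. ∎

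### 6.2 Proof of Theorem 1

Split the horizon into $n$ segments whose lengths differ by at most one. The lengths lie in $[T/(2n),2T/n]$. We set $\mu_o=0$ throughout.

**Proof of (1).** This is the usual two-point argument. In $\mathcal I_\emptyset$, give arm 1 mean $1/2\pm\epsilon$, with an independent random sign on each segment and $\epsilon=\frac18\sqrt{n/T}$. Give the other arms mean 0. Payments carry no information beyond the observed outcomes.

The KL divergence between the two signs over one segment is at most $16\epsilon^2\cdot2T/n=1/2$. By Pinsker's inequality, in each round the decision whether to include arm 1 is wrong with probability at least $1/4$. A wrong decision costs $2\epsilon$, and no visible action has negative regret. Hence $F(n)\ge\epsilon T/2=\sqrt{nT}/16$.

**The reference environment.** Suppose $F(n)\le H/200$, and let $p=16F(n)/H\le1/12$. In segment $e$ of the environment $\mathcal E_0$, set
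$$\mu_i=\mathbb I\{i\in u_e\}\ \ (i\in[d]),\qquad\mu_g=p,\qquad\mu_z=0.$$
Let $W$ be the number of rounds whose action contains $z$. Let $\widehat{\text{Reg}}=\sum_t(\alpha\,{\rm opt}_{\mu_t}-r_{S_t}(\mu_t))$. In $(\mathcal I_\emptyset,\mathcal E_0)$, action $A$ has regret at least $f_{u_e}-f_A\ge\frac p2\mathbb I\{z\in A\}$. Therefore
$$\widehat{\text{Reg}}\ge pW/2.\tag{4}$$
Writing $\mathbb E_0$ for expectation in this game, we get $\mathbb E_0W\le H/8$.

Let $J$ consist of the $j$ segments with the smallest expected fraction of such rounds. Let $T_J$ be their total length, and let $W_J$ be their contribution to $W$. Then $\mathbb E_0W_J\le T_J/8$.

**The modified environments.** Given bits $G_t$ for the rounds in the segments of $J$, let $\mathcal E_{J,G}$ agree with $\mathcal E_0$ except that in those rounds
$$(\mu_g,\mu_z)=(G_t,\,1-G_t).$$
This environment is oblivious and has $N\le n+2|G|$, where $|G|=\sum_tG_t$. Consider the regret of a visible action $A$ in segment $e$ of $(\mathcal I_J,\mathcal E_{J,G})$.

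- If $e\notin J$, it is at least $f_{u_e}-f_A-\theta_J(A)\ge0$. Indeed, $\theta_J(A)=1$ forces $A$ to contain a label arm outside $u_e$, which costs 1.
- If $e\in J$ and $G_t=0$, all arms of $U_e$ have mean 1. Then $\alpha\,{\rm opt}\ge\max_{A'}f_{A'}+1$, and the regret is at least $1-\mathbb I\{z\in A\}$.
- If $e\in J$ and $G_t=1$, it is at least $-\mathbb I\{z\in A\}$.

Summing over the rounds gives
$$\widehat{\text{Reg}}\ge T_J-|G|-W_J.\tag{5}$$

**Coupling.** Draw the $G_t$ independently from Bernoulli$(p)$, and identify them with the gate outcomes in $\mathcal E_0$. In both games, the label and gate outcomes then agree, and $z$ shows 0 whenever it is observed. The values $f_A(X)$ and the oracle also agree.

Only the payment can differ. We couple the payments so that they differ with probability $\theta_J(A)/M\le\mathbb I\{z\in A\}/M$ in each round. The two runs therefore separate with probability at most $\mathbb E_0W/M\le1/8$. So in the modified game, averaged over $G$,
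$$\mathbb EW_J\le T_J/4.\tag{6}$$

By Markov's inequality, $\mathbb E[W_J\mid G]>T_J/2$ has probability at most $1/2$, and $|G|>3pT_J$ has probability at most $1/3$. Fix a $G$ for which neither happens. By (5), the regret is at least $T_J/4\ge jT/(8n)$. Moreover,
$$N\le n+6pT_J\le n+192\,\frac TH\cdot\frac{jF(n)}n .$$
This proves (3).

If $M\ge T$, then (3) implies (2) when $F(n)\le T/200$. Otherwise (2) follows from the monotonicity of $F$. ∎

If rewards are unobserved, delete $o$ and pay $r_S(X)$ directly. The coupling is then exact, and the proof applies with $H=T$.

### 6.3 Proof of Theorem 2

Valiant and Vazirani [1986] show that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one. Let $\chi$ be such a formula, with $k$ variables and solution $y^*$.

**Parameters.** Let $F\ge1$ be the claimed bound, including its hidden factors, for $m=d+2+k$ arms. In case (a), take $n=1$. In case (b), assume $\epsilon<1/3$ and take $n=\lceil T^{1/3-\epsilon}\rceil$. Put $N'=n+200F(n)/n$.

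In case (a), $F(N')=\tilde O(T^{(1+\gamma_1)\gamma_2})$. In case (b), $N'=\tilde O(T^{1/3+\epsilon/2})$ and $F(N')=\tilde O(T^{2/3+\epsilon/4})$. So if $T$ is a sufficiently large polynomial in $k$, the guarantee applies to $N'$ and
$$F(n)\le T/200,\qquad F(N')<T/(200n).\tag{7}$$
Let $p=16F(n)/T$.

**The instance.** Given a partition of $\{0,1\}^k$ into lexicographic intervals $P_0,\dots,P_n$, put $J(y)=\{e\ge1:y\in P_e\}$. Replace the arm $o$ by $k$ coin arms of mean 0. A visible action $A$ now also triggers a uniformly random set $y$ of coin arms, and it pays
$$f_A(X)+2^k\,\mathbb I\{\chi(y)=1\}\,\theta_{J(y)}(A).$$
For every $y$, include a copy labeled $y$ of each hidden action $S$ of $\mathcal I_{J(y)}$. If $\chi(y)=1$, the copy triggers $[d]\cup\{g,z\}$ and pays $r_S(X)$. Otherwise it behaves as the visible action $\emptyset$.

This description can be written in polynomial time without knowing $y^*$. Its expected rewards are those of $\mathcal I_{J(y^*)}$, so Lemma 1 applies.

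**Discarding one interval.** Say that a run *hits* if $y^*$ appears as a coin set or as the label of a played action. Simulate the algorithm polynomially many times in $\mathcal E_0$. If the hitting probability exceeds $T^{-2}$, we find $y^*$ with high probability. Assume from now on that it does not.

Inequalities (4) and (5) hold on runs without a hit, and they fail by at most $O(T\log T)$ on the other runs. Let $\pi_e=\mathbb EW_{\{e\}}/T_{\{e\}}$, computed in $\mathcal E_0$.

If $y^*\in P_0$, then (4) gives $\mathbb EW\le T/8+o(T)$. Hence $\pi_e\le1/7$ for some $e$.

If $y^*\in P_e$ with $e\ge1$, we claim that $\pi_e>1/5$. Until a hit, the algorithm's view has the same law in $\mathcal E_0$ as in $\mathcal E_{\{e\},G}$ with random $G$. So $\pi_e\le1/5$ would imply (6) for $J=\{e\}$. Since $\frac12+\frac13+\frac1{12}<1$, we could choose $G$ as before, and also with hitting probability at most $12T^{-2}$. This environment would have $N\le N'$ and regret at least $T/(8n)-o(1)$, contradicting (7).

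Now estimate each $\pi_e$ to within $0.01$. If some estimate is at most $1/6$, discard that $P_e$. Otherwise discard $P_0$. With high probability, the discarded interval does not contain $y^*$.

**Finding $y^*$.** We finish by interval pruning, in the spirit of Ogiwara and Watanabe [1991]. Keep the remaining candidates as a union of intervals, and choose $P_0,\dots,P_n$ to split them as evenly as possible. Each step adds at most one interval to the union. After $O(nk)$ steps only $O(n)$ candidates remain, and we check them directly. ∎

## 7 Omitted Proofs in Section 4

### 7.1 Fundamental definitions and tools

Let $b(x)=\alpha\beta\,{\rm opt}_x$. By Assumptions 1 and 2, $b$ is monotone and
$$b(\mu)\le b(x)+B\sum_i(\mu_i-x_i)_+.\tag{8}$$
Let $c_{t,i}$ be the conditional mean of $Z_{t,i}$ given the past and $x_t$. It equals $x_{t,i}-\mu_{t,i}$ times the probability that playing $x_t$ triggers $i$. Thus it depends only on $x_t$ and $D_t$.

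Rewards are nonnegative, so $\mathbb E\,r_{\mathsf O(x)}(x)\ge b(x)$. Also,
$$r_S(x)\le r_S(x\vee\mu_t)\le r_S(\mu_t)+B\sum_ip_i^{D_t,S}(x_i-\mu_{t,i})_+.$$
It follows that $\text{Reg}\le\mathbb E\sum_t\phi_t$, where
$$\phi_t=b(\mu_t)-b(x_t)+B\sum_i(c_{t,i})_+\le Bm.\tag{9}$$
The difference $b(\mu_t)-b(x_t)$ can be negative, and we will use this.

Fix an epoch and condition on the history before it. By (1), $\rho\ge\Gamma^7\sqrt L$. The observed cost that creates a certificate equals $2nq\delta$, so
$$nq\delta\ge\rho/2,\qquad nq\ge\rho,\qquad\delta\ge2/T.\tag{10}$$

We write "w.h.p." for probability $1-e^{-\Omega(\Gamma)}$. We use ${\rm poly}(\Gamma,T)$ such events per epoch. For large $C_0$, they all hold with probability at least $1-T^{-2}$.

Membership in a group is decided before a round is played. By Azuma's inequality, w.h.p. every group, arm and interval $I$ satisfy
$$\Big|\sum_{t\in I\cap\text{group}}(Z_{t,i}-c_{t,i})\Big|\le\sqrt{\Gamma|I|}.\tag{11}$$
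By Bernstein's inequality, a sum $\Sigma$ of independent vectors in $[0,1]^2$ satisfies w.h.p.
$$\|\Sigma-\mathbb E\Sigma\|\le\sqrt{\Gamma\|\mathbb E\Sigma\|}+\Gamma.\tag{12}$$

Now fix a monitor and condition on the history up to its creation. Imagine drawing at that moment all its coins, and the feedback that $w$ would receive in every round of its lane. These draws are independent, and they define $\xi$ and $\xi'$ for every window.

Put $\sigma=\sqrt{\ell q}\ge1$ and $v_t=\mathbb EY_t-a$. For a window, let $\bar\xi=\frac12\sum_tv_t=\mathbb E\xi=\mathbb E\xi'$, where the sum is over its lane rounds. Call the window *loud* if $\|\bar\xi\|>20\Gamma\sigma$, and *quiet* otherwise.

**Lemma 2.** The following hold for each monitor.

(i) $\mathbb E\langle\xi,\xi'\rangle=\|\bar\xi\|^2-\frac14\sum_{\text{pairs }(t,t')}\|v_t-v_{t'}\|^2$.

(ii) W.h.p., $\|\xi-\bar\xi\|\le\frac12\|\bar\xi\|+2\Gamma\sigma$, and likewise for $\xi'$. In particular, an active loud window raises (A3).

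(iii) For any fixed set of quiet windows, the sum of $\langle\xi,\xi'\rangle$ over the active ones is w.h.p. within $\Gamma^4q\sqrt{n\ell}$ of its mean.

*Proof.* (i) Given the pairing coins, $\xi$ and $\xi'$ are independent with means $\bar\xi+\zeta$ and $\bar\xi-\zeta$. Here $\zeta=\frac12\sum\pm(v_t-v_{t'})$ has independent signs. Take the expectation of $\|\bar\xi\|^2-\|\zeta\|^2$.

(ii) The vector $\xi+\ell a$ is a sum of $\ell$ independent vectors in $[0,1]^2$, one per pair. Its mean has norm at most $\sigma^2+\|\bar\xi\|$. By (12),
$$\|\xi-\bar\xi\|\le\sqrt{\Gamma(\sigma^2+\|\bar\xi\|)}+\Gamma\le\tfrac12\|\bar\xi\|+2\Gamma\sigma .$$

(iii) By (ii), a quiet window has $|\langle\xi,\xi'\rangle|\le u:=(32\Gamma\sigma)^2$ w.h.p. Truncate each term at $\pm u$. The terms never exceed $2L^2$ in absolute value, so truncation changes the mean of the sum by at most 1.

There are at most $L/\ell$ windows, each active with probability $n/L$. The truncated sum therefore has variance at most $u^2n/\ell$. Bernstein's inequality bounds the total deviation by
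$$u\big(\sqrt{\Gamma n/\ell}+\Gamma\big)+1\le\Gamma^4q\sqrt{n\ell}.\qquad∎$$

### 7.2 Guarantees of the alarms

**Lemma 3 (No false alarm).** W.h.p., no alarm is raised before the first switching inside the epoch.

*Proof.* It suffices to consider a stationary environment with mean $\mu$. The observations within a stage are then i.i.d. We take union bounds over all stages and all sample counts.

*Alarm (A1).* By Hoeffding's inequality and (10), every certificate has $|\hat\mu-\mu_i|\le\sqrt{\Gamma/(nq)}\le\delta/4$. Hence
$$1/T\le h-\mu_i\le\tfrac59(w_i-\mu_i).$$
A certificate created in stage $s$ has level at most $s$. So $w_i$ is at most the threshold of every earlier certificate with the same arm and level. Each arm and level therefore has at most $2\lambda$ certificates, and the total is at most $Q$.

*Alarm (A2).* All queries dominate $\mu$, so $c_{t,i}\ge0$, and (11) gives the lower limit. In a stage, each arm has observed cost at most $\rho+1$, so $\sum_tc_{t,i}\le2\rho$. In particular, the query $w$ of a certificate has $c_{t,i}\le2\rho/n$ for every arm.

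A monitor activates at most $3\Gamma n/\ell$ windows w.h.p., so it plays at most $6\Gamma n$ rounds. Thus every group has $\sum_tc_{t,i}\le12\Gamma\rho$, and (11) gives the upper limit.

*Alarms (A3) and (A4).* Here $v_t=v$ is constant. Applying (12) to the stage that created the certificate gives
$$n\|v\|\le\sqrt{\Gamma(nq+n\|v\|)}+\Gamma,$$
and hence $\|v\|\le4\Gamma\sqrt{q/n}$. Every window then has $\|\bar\xi\|\le4\Gamma\sigma$, so Lemma 2(ii) excludes (A3). By Lemma 2(i), each partial sum in (A4) has mean at most $(n/\ell)\,\ell^2\|v\|^2\le16\Gamma^2\ell q$. Lemma 2(iii) then excludes (A4). ∎

**Lemma 4 (Detection).** Let $k$ be the number of stationary segments in the epoch. W.h.p., if $k\le\rho/\Gamma^3$, then every certificate has a set of at most $n/\Gamma$ *exceptional* rounds such that
$$\sum_t(\mu_{t,i}-h)_+\le2\lambda\sqrt{kL}.$$
The sum is over the non-exceptional rounds of the epoch after the certificate's creation.

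*Proof.* Condition on the history up to the creation. Fix $\epsilon\in\{\delta,2\delta,4\delta,\dots\}$ with $\epsilon\le1$, and fix a possible last round $t^*$ of the epoch. Let $k\le\rho/\Gamma^3$ count the segments up to $t^*$. Call a round after the creation *bad* if $\mu_{t,i}\ge\hat\mu+\epsilon$, and put
$$\nu=\max\{n/\Gamma,\ \sqrt{kL}/\epsilon\}.$$
We claim that if more than $\nu$ rounds up to $t^*$ are bad, then w.h.p. an alarm is raised before $t^*$.

*Step 1: choosing a monitor.* Let $\ell$ be the largest power of two not exceeding either of
$$\ell_1=\frac{\nu}{16k\Gamma},\qquad\ell_2=\frac{\Gamma^3}{q\epsilon^2}.$$
By (10), $\ell_1q\epsilon\ge\rho/(32k\Gamma^2)\ge2$, and clearly $\ell_2q\epsilon\ge2$. Hence
$$\ell q\epsilon\ge1.\tag{13}$$
Also $\ell_2\le4\Gamma^3nL/\rho^2\le n$. So $\ell\in[1/q,n]$, and a monitor with this scale exists.

*Step 2: counting bad windows.* We consider only windows that end before $t^*$. Call a window bad if it consists of bad rounds from a single stationary segment. At least $\nu/2$ bad rounds precede $t^*$, so the number of bad windows is at least
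$$\frac{\nu}{4\ell\Gamma}-2k\ \ge\ \frac{\nu}{8\ell\Gamma}\ \ge\ 2k.$$
Since $\ell\le\ell_2$, the expected number of active bad windows is at least
$$\frac{(nq\epsilon)(\nu\epsilon)}{8L\Gamma^4}\ge\frac{\Gamma^3}{16}.\tag{14}$$

The vector $y=(1-\mu_{t,i},-\mu_{t,i})$ has norm at most 1 and is orthogonal to $\mathbb EY_t$. Also $\langle a,y\rangle=q(\hat\mu-\mu_{t,i})$. So $\|v_t\|\ge q\epsilon$ in a bad round, whatever the current triggering probability is. A bad window therefore has $\|\bar\xi\|\ge\ell q\epsilon$.

*Step 3: raising an alarm.* If at least half of the bad windows are loud, then by (14) one of them is active w.h.p., and it raises (A3). This case includes $\ell_2\le\ell_1$, because then $\ell q\epsilon\ge\sigma\sqrt{\Gamma^3/2}>20\Gamma\sigma$.

Otherwise $\ell\ge\ell_1/2$, and at least $k$ bad windows are quiet. At most $k$ pairs straddle a switching, and each has $\|v_t-v_{t'}\|^2\le2$. By Lemma 2(i) and (13), the sum of $\langle\xi,\xi'\rangle$ over the active quiet windows has mean at least
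$$\frac nL\Big(k(\ell q\epsilon)^2-\frac k2\Big)\ge\frac{nk(\ell q\epsilon)^2}{2L}.$$
Dividing the right side by $q\sqrt{n\ell}$ gives
$$\frac{(k\ell\epsilon)(nq\epsilon)}{2L}\sqrt{\frac\ell n}\ \ge\ \frac1{2L}\cdot\frac{\sqrt{kL}}{32\Gamma}\cdot\frac\rho2\cdot\frac1{\Gamma\sqrt{32k}}\ \ge\ \frac{\Gamma^5}{725}\ >\ 3\Gamma^4 .$$
By Lemma 2(iii), this sum exceeds the threshold in (A4) w.h.p. If no loud window is active, then (A4) is raised. If one is active, then (A3) is raised. This proves the claim.

*Step 4: the exceptional rounds.* Take a union bound over $\epsilon$ and $t^*$, and apply the claim to the actual last round. For each $\epsilon$, at most $\nu$ rounds are bad.

Declare exceptional the $\lfloor n/\Gamma\rfloor$ rounds after the creation with the largest $\mu_{t,i}$, or all of them if there are fewer. For each $\epsilon$, at most $\sqrt{kL}/\epsilon$ other rounds are bad. Those with $\mu_{t,i}-\hat\mu\in[\epsilon,2\epsilon)$ thus contribute at most $2\sqrt{kL}$ to the sum. There are at most $\lambda$ values of $\epsilon$. ∎

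### 7.3 Regret in an epoch

**Lemma 5.** W.h.p., an epoch with $k\le\rho/\Gamma^3$ segments has $\sum_t\phi_t\le B\Gamma^4(\rho+\sqrt{kL})$.

*Proof.* We bound the two parts of (9) separately.

*The benchmark term.* Let $e_t$ be the sum of $(\mu_{t,i}-h)_+$ over the certificates created before round $t$ for which $t$ is not exceptional. By Lemma 4,
$$\sum_te_t\le2Q\lambda\sqrt{kL}\le\Gamma\sqrt{kL}.$$

Consider a pass with queries $x^0\ge\dots\ge x^r$, where stage $r$ is its last. Assign to the pass its own rounds, together with all monitor rounds of the certificate that ends it, if there is one. Those monitor rounds play $x^r$. Every round of the epoch is assigned to exactly one pass, and it comes after the creation of all certificates that this pass uses.

Let $\mathcal B_s$ be the union of the exceptional sets of those certificates that have level at most $s$. These sets increase with $s$, and
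$$|\mathcal B_s|\le Q\,2^{s+1}/\Gamma\le2^{s-1}.$$
In particular, $\mathcal B_0$ is empty. For $s<r$, put $\omega_s=b(x^s)-b(x^{s+1})\ge0$.

For an assigned round $t$, apply (8) with $x^s$, where $s\le r$ is the largest index with $t\notin\mathcal B_s$. This gives
$$b(\mu_t)\le b(x^r)+\sum_{s<r}\omega_s\,\mathbb I\{t\in\mathcal B_{s+1}\}+Be_t.$$
On the other hand, every assigned round has $b(x_t)\ge b(x^r)$. Each of the $2^s$ rounds of a stage $s<r$ has $b(x_t)\ge b(x^r)+\omega_s$. Summing over the assigned rounds,
$$\sum_t\big(b(\mu_t)-b(x_t)\big)\le\sum_{s<r}\omega_s\big(|\mathcal B_{s+1}|-2^s\big)+B\sum_te_t\le B\sum_te_t.$$
Over all passes, the benchmark term is at most $B\Gamma\sqrt{kL}$.

*The cost term.* Fix a group and an arm. The group plays a single query, so $c_{t,i}$ is constant on its rounds within each stationary segment $I$. Alarm (A2) was not raised before the last round. By (11), the sum of $c_{t,i}$ over these rounds is therefore at least $-2\sqrt{\Gamma|I|}-1$.

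By Cauchy–Schwarz, the negative parts of $c_{t,i}$ total at most $3\sqrt{\Gamma kL}$ over the group. In the same way, (A2) and (11) bound the signed sum by $\Gamma^2\rho+1+\sqrt{\Gamma L}$. Hence
$$\sum_{t\in\text{group}}(c_{t,i})_+\le\Gamma^2\rho+5\sqrt{\Gamma kL}.$$
Summing over at most $\Gamma$ groups and $m$ arms completes the proof. ∎

### 7.4 Proof of Theorem 3

With probability at least $1-1/T$, Lemmas 3 and 5 hold in every epoch. By (9), the remaining event contributes at most $Bm$ to the regret.

Consider the phase with guess $\hat N$. It follows $\hat N-1$ alarms, so by Lemma 3 the earlier epochs contain at least $\hat N-1$ switchings. In particular, $\hat N\le N$. The phase has at most $2\hat N$ epochs, and their segment counts sum to at most $N+2\hat N$.

By Lemma 5, Cauchy–Schwarz and (1), the epochs with $k\le\rho/\Gamma^3$ contribute at most
$$B\Gamma^4\Big(2\hat N\rho+\sqrt{2\hat NL(N+2\hat N)}\Big)=O\big(B\Gamma^{12}F(N)\big).$$

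Suppose that the phase has $j'\ge1$ other epochs, and let $j=\min\{j',\hat N\}\ge j'/2$. Each of these epochs contains more than $\rho/\Gamma^3-1\ge200F(\hat N)/\hat N$ switchings. Therefore
$$N\ge\hat N+200\,jF(\hat N)/\hat N .$$
By (2), $F(N)\ge jT/(200\hat N)$. By (9), these epochs contribute at most
$$j'BmL\le4jBmT/\hat N\le800\,BmF(N).$$
There are at most $\lambda$ phases, and the theorem follows. ∎

### 7.5 Proof of Corollary 1

(a) The function $F(N)=\sqrt{NT}+N^2$ satisfies (1). The argument of $F$ in (2) is at least $j\sqrt{T/n}$, whose square is at least $jT/n$. So $F$ is admissible.

Conversely, suppose that an admissible $F$ has $F(n)\le C\sqrt{nT}$ for all $n\le T^{1/3}$, with $C\ge1$. For these $n$, inequality (2) with $j=1$ gives
$$F\big(201C\sqrt{T/n}\big)\ge T/(200n).$$
For $N\ge402CT^{1/3}$, take $n=\lceil(201C/N)^2T\rceil$ to obtain $F(N)=\Omega(\min\{N^2/C^2,T\})$. For smaller $N$, the same bound follows from (1).

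(b) Necessity is (2) with $n=j=1$. For sufficiency, take $\gamma_2=1/(1+\gamma_1)$, so that
$$F(N)=N^{\gamma_1}T^{\gamma_2}=T\,(N/T^{\gamma_2})^{\gamma_1}.$$
We have $F(n)\ge\sqrt{nT}$ at $n=1$ and at $n=T$. Both sides are powers of $n$, so it also holds in between. Since $F(n)\ge T^{\gamma_2}$, the left side of (2) is at least $T(j/n)^{\gamma_1}\ge jT/n$.

(c) For a known value $N_0$, take $F(N)=\sqrt{N_0T}+N\sqrt{T/N_0}$. The AM–GM inequality gives (1). The argument of $F$ in (2) is at least $j\sqrt{N_0T}/n$, which gives (2). Finally, $F(N_0)=2\sqrt{N_0T}$. ∎
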